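# Safe Learning of Multi-Agent Action Models When Few Agents Share an Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Safely learning an action model from concurrent observations can take a number of trajectories exponential in the number of agents. We ask whether this cost comes from agents acting at the same time or from agents producing the same effect at the same time. We call the number of simultaneous causes of a change its *overlap*, and study deterministic, fully observable MA-STRIPS domains with independent actions.

Our algorithm, Span-SAM, runs in polynomial time and is safe whenever the observed overlap is at most a known bound $r$. With $k$ agents, $A$ actions per agent and $F$ propositional fluents, it needs $O\big((F\sum_{j\le r}\binom kjA^j+\log\frac1\delta)/\epsilon\big)$ trajectories, however many agents act at once. This is optimal up to an absolute constant for $A\ge2$, $r\le k/2$, enough fluents, and small $\epsilon,\delta$. For $r=1$ the bound has the same order as in single-agent learning. In contrast, some data of overlap one force learners that are safe without an overlap bound to use exponentially many trajectories, and force safe macro-action models to be exponentially large.

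For unknown $r$ we determine, in an online setting, the exact trade-off between the number of failed plans and the exponent of $A$ in the number of demonstrations. Exponent $r$ costs $r-1$ failures, and exponent $2r-1$ costs $\lfloor\log_2r\rfloor$.

## Introduction

A learned action model is safe if every plan it admits works in the real domain. For a single agent, Safe Action Model (SAM) learning finds a safe model that solves most problems from a number of trajectories linear in the size of the model (Stern and Juba 2017; Juba, Le, and Stern 2021).

The paper *Safe Learning of Multi-Agent Action Models from Concurrent Observations* (Anonymous n.d.) extends this approach to joint actions.[^1] Its MA-SAM algorithm records, for each observed change, a clause listing the possible causes, and waits until only one remains. This may never happen, so its MA-SAM$^+$ algorithm adds macro actions that execute all remaining candidates of a clause together. The same paper states a sample complexity lower bound of $\Omega\big((F\binom k\kappa A^\kappa+\log\frac1\delta)/\epsilon\big)$ when $\kappa$ agents may act at once.

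That bound suggests that large teams are out of reach. Yet a hundred robots can work in a warehouse at once without two of them ever loading the same package. Each change then has many possible causes but only one actual cause. We show that, when a bound on the number of actual causes is known, this bound replaces $\kappa$ in the exponent. Our results are as follows.

1. **Known overlap.** Given a correct bound $r$, Span-SAM is safe, and its model compiles to a classical planning problem in time polynomial in the data and the grounded problem (Theorem 1). Its sample complexity has exponent $r$. For $r=1$ it is linear in the size of the lifted model, for any number of agents and objects (Theorem 2).
2. **Lower bounds.** In propositional domains with enough fluents, the bound is tight for $A\ge2$ and $r\le k/2$. Learners that are safe without an overlap bound can need $\Omega(FA^k/\epsilon)$ trajectories on data of overlap one (Theorem 3). Even when overlap one is known, a safe macro-action model can need nearly $A^k$ macros (Theorem 4).
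3. **Unknown overlap.** An online learner may either request a demonstration or execute its own plan. For every nondecreasing exponent $g(r)\ge r$ allowed in the number of requests, we determine the optimal worst-case number of failed plans (Theorem 5). The upper bound is deterministic and never attempts an inapplicable action. The lower bound holds for randomized learners.

Safe learning is a form of reliable learning (Rivest and Sloan 1988), where even monotone conjunctions and disjunctions can require exponentially many examples (Kivinen 1995). The algebra we use to escape this is not new. Predicting only within the span of past examples is standard for linear classes (Helmbold, Sloan, and Warmuth 1992; Li, Littman, and Walsh 2008). Closest to our argument, Jansen and Pieterse (2016, Corollary 8) sparsify clauses that permit at most $r$ different counts of true literals, by writing them as degree-$r$ polynomials and keeping a basis. A bound on the number of simultaneously satisfied terms also helps in learning DNF with queries (Beimel et al. 2000).

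Trading mistakes for abstentions was studied by Sayedi, Zadimoghaddam, and Blum (2010) and by Demaine and Zadimoghaddam (2013). Their mistake bounds for disjunctions grow with the number of variables, whereas ours depend only on the overlap. To our knowledge, overlap has not been studied in action model learning.

[^1]: Mordoch et al. (n.d.) give a journal treatment of this problem, of which we have seen only the abstract. Our descriptions refer to the manuscript, without its supplement. Theorem 3(b) applies to every unconditionally safe learner.

## Background and Problem Definition

We work with lifted MA-STRIPS domains (Brafman and Domshlak 2008). A state contains each grounded fluent or its negation. A joint action $\hat a$ is a set of grounded actions with at most one per agent.

An *atom* is a pair consisting of a lifted action and a literal bound to that action's parameters. Let $X$ be the set of atoms and $X_\ell$ the set of atoms for the lifted literal $\ell$. Sums over $\ell$ omit the literals with $X_\ell=\emptyset$, which never change. The real action model is given by two unknown sets $\mathit{Pre}^*,\mathit{Eff}^*\subseteq X$.

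For a grounded literal $l$, the *clause* $C(l,\hat a)$ is the set of atoms that some action in $\hat a$ grounds to $l$. The literal $l$ is a precondition of $\hat a$ if $C(l,\hat a)$ meets $\mathit{Pre}^*$, and an effect if it meets $\mathit{Eff}^*$. The joint action is *applicable* in $s$ if its preconditions lie in $s$ and no two of its effects are complementary. The successor $\hat a(s)$ is obtained by imposing the effects on $s$.

A triplet $\langle s,\hat a,s'\rangle$ is *real* if $\hat a$ is applicable in $s$ and $s'=\hat a(s)$. Observed trajectories are chains of real triplets. A learned model is a set of triplets that it *accepts*, and it is *safe* if all of them are real.

A *propositional* domain has $F$ fluents and $k$ agents with $A$ actions each, all without parameters. There $|X|=2FkA$, and $C(l,\hat a)$ can be identified with $\hat a$.

**Definition 1 (Overlap).** A set of trajectories has *overlap at most $r$*, for $r\ge1$, if $|C(l,\hat a)\cap\mathit{Eff}^*|\le r$ for each of its triplets $\langle s,\hat a,s'\rangle$ and each $l\in s'\setminus s$. We say *overlap one* when $r=1$.

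The definition concerns only observed changes. It does not limit how many agents act, how many actions in the domain have a given effect, or which plans the learner may output.

**Definition 2.** A *solver* receives trajectories and a problem, and returns a plan or gives up. It is *$r$-safe* if, for every real model and every input whose trajectories have overlap at most $r$, it never returns an invalid plan. It is *unconditionally safe* if it is $r$-safe for all $r$.

Let $\mathcal D$ be a distribution over pairs consisting of a problem and a real trajectory that solves it. A solver is *$(\epsilon,\delta)$-complete with $m$ trajectories* if, with probability at least $1-\delta$ over $m$ independent samples, it solves a fresh problem from $\mathcal D$ with probability at least $1-\epsilon$.

**Assumptions.** We keep the assumptions of MA-SAM: determinism, full observability, injective bindings, and the independent, well-defined joint actions described above. By injectivity, each action contributes at most one atom to a clause. Overlap is therefore at most the number of agents that simultaneously cause one change.

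The MA-SAM experiments form joint actions by grouping consecutive actions of a sequential plan. This gives overlap one under a familiar condition.

**Observation 1.** *Suppose that no action in the execution of a sequential plan has an effect that already holds. Then grouping consecutive actions into well-defined joint actions gives a trajectory of overlap one.*

*Proof.* Suppose two actions in a group both have the effect $l$. No action in that group has the effect $\neg l$. So $l$ already holds when the later of the two is executed, a contradiction. ∎

The condition holds in every *well-formed* domain, where the complement of each effect is a precondition (Gösgens, Jansen, and Geffner 2024).

## Span-SAM

Algorithm 1 collects the same information as the three inference rules of MA-SAM. The difference lies in what we infer from it.

**Algorithm 1: Span-SAM**

```
Pre ← X;  Eff ← X;  K_ℓ ← empty list, for every lifted literal ℓ
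for every observed ⟨s, â, s'⟩ and every grounding l of every ℓ do
    if l ∉ s       then Pre ← Pre \ C(l, â)
    if l ∉ s'      then Eff ← Eff \ C(l, â)
    if l ∈ s' \ s  then append C(l, â) to K_ℓ
return Pre, Eff, {K_ℓ}
```

Since the observed triplets are real, $\mathit{Pre}^*\subseteq\mathit{Pre}$ and $\mathit{Eff}^*\subseteq\mathit{Eff}$, and every recorded clause meets $\mathit{Eff}^*$.

**Definition 3.** Let $K_\ell=(C_1,\dots,C_n)$. An *$r$-certificate* for $C\subseteq X_\ell$ is a vector $\lambda\in\mathbb Q^n$ such that $\sum_i\lambda_i=1$ and
$$\sum_{i:\,J\subseteq C_i}\lambda_i=0\qquad\text{for all }J\subseteq\mathit{Eff}\setminus C\text{ with }1\le|J|\le r.$$
Span-SAM *accepts $\langle s,\hat a,s'\rangle$ at degree $r$* if the following conditions hold for every grounded literal $l$.

1. If $l\notin s$, then $C(l,\hat a)\cap\mathit{Pre}=\emptyset$.
2. If $l\notin s'$, then $C(l,\hat a)\cap\mathit{Eff}=\emptyset$.
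3. If $l\in s'\setminus s$, then $C(l,\hat a)$ has an $r$-certificate.

A trajectory is accepted if all its triplets are.

A certificate with a single nonzero weight says that $C_i\cap\mathit{Eff}\subseteq C$. This is the reasoning by which MA-SAM$^+$ assigns an effect to a macro. Negative weights allow more.

For example, let one agent have actions $a,a'$ and another have actions $b,b'$. Suppose that each of $\{a,b\}$, $\{a',b\}$ and $\{a,b'\}$ was seen to make $l$ true. The weights $(-1,1,1)$ form a 1-certificate for the unseen joint action $\{a',b'\}$. Under overlap one it must achieve $l$, although we still do not know which agent is responsible.

To compute with certificates, let $\phi_r(B)$ be the vector indexed by the sets $J\subseteq X$ with $0\le|J|\le r$, whose entry is 1 if $J\subseteq B$ and 0 otherwise.

**Theorem 1.** *Run Span-SAM on real trajectories and fix a degree $r$.*

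*(a) If $\langle s,\hat a,s'\rangle$ is accepted, then $\hat a$ is applicable in $s$, whatever the overlap.*

*(b) If the trajectories have overlap at most $r$, the learned model is safe.*

*(c) Learning and testing acceptance take polynomial time, with an exponent independent of $r$. Given a grounded problem, one can construct in polynomial time a STRIPS problem whose plans encode exactly the accepted trajectories from the initial state to the goal.*

*Proof.* (a) By Condition 1, every real precondition of $\hat a$ lies in $s$. By Condition 2, every real effect lies in the state $s'$, so no two effects are complementary.

(b) We first show that a set $C$ with an $r$-certificate $\lambda$ meets $\mathit{Eff}^*$. Each recorded clause satisfies $1\le|C_i\cap\mathit{Eff}^*|\le r$, so inclusion–exclusion gives
$$1=\sum_{\substack{J\subseteq C_i\cap\mathit{Eff}^*\\1\le|J|\le r}}(-1)^{|J|+1}.$$
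Multiplying by $\lambda_i$ and summing over $i$ gives
$$1=\sum_{\substack{J\subseteq\mathit{Eff}^*\\1\le|J|\le r}}(-1)^{|J|+1}\sum_{i:\,J\subseteq C_i}\lambda_i .$$
If $C$ missed $\mathit{Eff}^*$, then $\mathit{Eff}^*\subseteq\mathit{Eff}\setminus C$ and every inner sum would vanish, a contradiction.

By Condition 3, every literal of $s'\setminus s$ is therefore a real effect of $\hat a$. Every literal of $s\cap s'$ persists, since by Condition 2 its negation is not an effect. Hence $\hat a(s)=s'$.

(c) Algorithm 1 and Conditions 1 and 2 are plainly polynomial. For Condition 3, put $B_i=C_i\cap(\mathit{Eff}\setminus C)$. A certificate is exactly a solution of $\sum_i\lambda_i\phi_r(B_i)=\phi_r(\emptyset)$. It exists if and only if adjoining $\phi_r(\emptyset)$ to the vectors $\phi_r(B_i)$ leaves their rank unchanged.

Over $\mathbb Q$, a family of vectors has the same rank as its Gram matrix, and
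$$\langle\phi_r(B),\phi_r(B')\rangle=\sum_{j\le r}\binom{|B\cap B'|}{j}\le2^{|X|}.$$
So it suffices to find the ranks of two integer matrices of order at most $n+1$ with $O(|X|)$-bit entries. This takes polynomial time (Edmonds 1967).

It follows that we can construct in polynomial time a NAND circuit that tests acceptance of $\langle s,\hat a,s'\rangle$ for the given grounded problem. The STRIPS problem has the original fluents, holding $s$, a fluent for each remaining input and each gate, and a program counter. The counter enforces the following cycle.

1. Choose an action or NO-OP for each agent, one agent at a time.
2. Choose the bits of $s'$, one at a time.
3. Evaluate the gates in topological order, using four operators per gate.
4. Continue only if the output is true.
5. Copy $s'$ to $s$ bit by bit.

The goal is the original goal with the counter at the start of the cycle. Completed cycles correspond exactly to accepted triplets. ∎

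**Sample complexity.** Let $N_r(\ell)$ be the number of subsets of $X_\ell$ of size at most $r$ that lie in some possible clause, and define
$$L_r=2|X|+\sum_\ell N_r(\ell).$$
We always have $N_r(\ell)\le\sum_{j\le r}\binom{|X_\ell|}{j}$, so $L_1\le4|X|$. In a propositional domain,
$$N_r(\ell)=N_r:=\sum_{j=0}^{r}\binom kjA^j\qquad\text{and}\qquad L_r\le6FN_r .$$

**Lemma 1.** *Feed Span-SAM any sequence of real trajectories, of any overlap. The set of triplets accepted at degree $r$ never shrinks. At most $L_r$ of the trajectories are rejected at degree $r$ by the model learned from their predecessors.*

*Proof.* The sets $\mathit{Pre}$ and $\mathit{Eff}$ only shrink, and a certificate remains valid when padded with zeros. This proves the first claim.

For the second, consider
$$\Phi=|X\setminus\mathit{Pre}|+|X\setminus\mathit{Eff}|+\sum_\ell\dim\operatorname{span}\{\phi_r(C):C\in K_\ell\}.$$
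This integer lies between 0 and $L_r$, never decreases, and does not depend on the order in which triplets are processed. It suffices to show that processing a rejected triplet increases it.

If Condition 1 or 2 fails, then $\mathit{Pre}$ or $\mathit{Eff}$ loses an atom. Otherwise Condition 3 fails for a clause $C$, which is then appended to some $K_\ell$. If we had $\phi_r(C)=\sum_i\lambda_i\phi_r(C_i)$, the coordinate $J=\emptyset$ would give $\sum_i\lambda_i=1$, and the nonempty coordinates $J\subseteq\mathit{Eff}\setminus C$ would give the other equations of a certificate. No certificate exists, so the dimension increases. ∎

**Theorem 2.** *Span-SAM at degree $r$, combined with a sound and complete planner, is $r$-safe. If the trajectories of $\mathcal D$ have overlap at most $r$, it is $(\epsilon,\delta)$-complete with*
$$m\ge\frac2\epsilon\Big(L_r+\ln\frac1\delta\Big)\quad\text{trajectories.}$$

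*Proof.* Safety is Theorem 1(b). Let $e_i$ be the probability that a fresh trajectory is rejected after $i$ samples. Let $Z_i$ indicate that sample $i$ is rejected after $i-1$ samples. By Lemma 1, $e_i\le e_{i-1}$ and $\sum_iZ_i\le L_r$.

Put $Y_i=\mathbf 1[e_i>\epsilon]\,2^{-(Z_1+\dots+Z_i)}$. Given the first $i-1$ samples, $2^{-Z_i}$ has mean $1-e_{i-1}/2$. Also, $Y_i=0$ unless $e_{i-1}>\epsilon$. Hence $\mathbb E Y_i\le(1-\epsilon/2)\,\mathbb E Y_{i-1}$, and
$$\Pr[e_m>\epsilon]\le2^{L_r}\,\mathbb E Y_m\le2^{L_r}e^{-\epsilon m/2}\le\delta .$$
Whenever the trajectory paired with a problem is accepted, the planner finds a plan for that problem. ∎

For $r=1$ the bound is $O\big((|X|+\log\frac1\delta)/\epsilon\big)$. This is the order of the single-agent bound of Juba, Le, and Stern (2021, Theorem 5), even if no action is ever observed alone.

## Lower Bounds

Part (a) of the next theorem has the form of Theorem 2 in the MA-SAM paper, with $r$ in place of $\kappa$. We prove it because we need it for independent actions and arbitrary solvers. The sampling argument follows that of Mordoch et al. (2024).

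**Theorem 3.** *Let $1\le r\le k$, $F\ge2k\lceil\log_2(A+1)\rceil$, $0<\epsilon\le1/8$ and $0<\delta\le1/4$.*

*(a) For some propositional domain and distribution of overlap at most $r$, every $r$-safe, $(\epsilon,\delta)$-complete solver needs at least $\frac1{16\epsilon}\big(\frac F2\binom krA^r+\ln\frac1\delta\big)$ trajectories.*

*(b) For some propositional domain and distribution of overlap one, every unconditionally safe, $(\epsilon,\delta)$-complete solver needs at least $\frac1{16\epsilon}\big(\frac F2A^k+\ln\frac1\delta\big)$ trajectories.*

*Proof.* Give each agent a *register* of $\lceil\log_2(A+1)\rceil$ fluents, which holds a value in $\{0,\dots,A\}$ and never changes. The precondition of the agent's $v$-th action is that its register holds $v$. The remaining $q\ge F/2$ fluents are *targets*.

For a joint action $S$ and a target $t$, define the problem $(S,t)$. Initially the registers enable exactly the actions in $S$, and $t$ is the only false target. The goal is $t$, and the accompanying trajectory executes $S$ once.

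(a) In the real model, every action adds every target. With probability $4\epsilon$, draw uniformly from the $Q=q\binom krA^r$ problems with $|S|=r$. Otherwise draw a problem whose goal already holds, with the empty plan.

Suppose $(S,t)$ is absent from the sample. Consider the model obtained by removing the effect $t$ from the actions in $S$. Every other joint action of size $r$ contains an action outside $S$. So the sample is also real in this model, and has overlap at most $r$ there. In this model $(S,t)$ is unsolvable, so an $r$-safe solver must give up on it.

To fail on at most an $\epsilon$ fraction of problems, the solver must therefore have seen at least $3Q/4$ of the $Q$ problems. By Markov's inequality this has probability at most $16\epsilon m/(3Q)$. That probability must be at least $3/4$, so $m\ge Q/(8\epsilon)$.

The sample contains none of the $Q$ problems with probability $(1-4\epsilon)^m\ge e^{-8\epsilon m}$. So also $m\ge\ln(1/\delta)/(8\epsilon)$. Averaging the two bounds proves (a).

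(b) Use the distribution from (a) with $r=k$. Let $M_i$ be the model in which the actions of agent $i$ add every target and all other actions have no effects. The trajectories are real in $M_1$ and have overlap one there. An unconditionally safe solver receives the same inputs as in (a), so it must give up on the same problems. ∎

If $(k-r+1)A\ge2r$, each term of $N_r$ is at least twice the preceding one, so $N_r\le2\binom krA^r$. Theorems 2 and 3(a) then match up to an absolute constant. This covers all $r\le k/2$ when $A\ge2$.

Knowing the overlap does not rescue macro actions. By a *macro model* we mean a list of joint actions, each with conjunctive preconditions and unconditional effects. The planner may apply them individually or concurrently.

**Theorem 4.** *For every $k$ and $A$, there is a propositional domain and a distribution of overlap one with the following property. Suppose a learner outputs a safe macro model on all data of overlap one. Then, for any sample from this distribution, an output that solves a $1-\epsilon$ fraction of the problems has at least $(1-\epsilon)A^k$ macros.*

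*Proof.* Use the model $M_1$ with one target $t$, and draw $(S,t)$ uniformly with $|S|=k$. The sample is real and has overlap one in each of $M_1,\dots,M_k$. The output must therefore be safe for all of them.

A plan for $(S,t)$ must use a macro that has the effect $t$ and is applicable in the initial state, since no other fluent can change. Safety for $M_i$ forces this macro to contain an action of agent $i$, for every $i$. Only the actions in $S$ are applicable, so the macro's joint action is $S$. Each solved problem thus needs its own macro. ∎

Span-SAM does not draw every valid conclusion from the overlap bound. Doing so is intractable, and in the range above it could improve the worst-case sample complexity only by a constant factor.

**Observation 2.** *It is coNP-hard to decide whether a triplet is real in every model under which given trajectories are real and have overlap one.*

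*Proof.* We reduce from the complement of positive 1-in-3 SAT (Schaefer 1978). Use one fluent $t$, one single-action agent per variable, and one more agent with a single action $z$. For each clause $\{u,v,w\}$, supply the trajectory $\langle\{\neg t\},\{u,v,w,z\},\{t\}\rangle$.

In a model consistent with these trajectories, $\langle\{\neg t\},\{z\},\{t\}\rangle$ is real exactly when $z$ adds $t$. A consistent model of overlap one in which $z$ does not add $t$ exists exactly when some set of variables meets every clause once. ∎

## Span-SAM with Unknown Overlap

By Theorem 3(b), a learner cannot adapt to small overlap while remaining unconditionally safe. We now determine how much safety it must give up.

A real model and a finite sequence of problems are fixed in advance. Each problem comes with a hidden *demonstration*, which is a real trajectory solving it. The overlap of the sequence is that of its demonstrations. The learner knows neither the overlap nor the length of the sequence.

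On seeing a problem, the learner either *requests* its demonstration or *commits* to a plan. It observes the execution of its plan and may stop it early. A commitment *fails* if it attempts an inapplicable joint action or ends outside the goal.

Let $g$ be a nondecreasing function on the positive integers with $g(r)\ge r$. We allow the learner the exponent $g(r)$ on sequences of overlap at most $r$. Define
$$r_0=1,\qquad r_{j+1}=g(r_j)+1,\qquad h_g(r)=\max\{j:r_j\le r\}.$$

**Algorithm 2: Adaptive Span-SAM**

```
b ← 1;  𝒯 ← ∅
for every incoming problem do
    search for a solution that Span-SAM(𝒯) accepts at degree g(b)
    if there is none then
        request the demonstration and add it to 𝒯
    else
        execute the solution
        if an observed state differs from the predicted one then
            stop the execution;  b ← g(b) + 1
```

**Theorem 5.** *Let $g$ be as above.*

*(a) For every $r$ and every sequence of overlap at most $r$, Algorithm 2 makes at most $L_{g(r)}$ requests and has at most $h_g(r)$ failures. It never attempts an inapplicable joint action. In propositional domains, $L_{g(r)}\le6\cdot2^kFA^{g(r)}$.*

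*(b) Fix $\alpha<1$ and a function $c$. Suppose that, for every $r$, a possibly randomized learner makes at most $c(k,r)FA^{g(r)+\alpha}$ requests in expectation on every propositional sequence of overlap at most $r$. Then for every $r$ and $\gamma>0$, its expected number of failures on some propositional sequence of overlap at most $r$ is at least $h_g(r)-\gamma$.*

*Proof of (a).* Execution stops at the first wrong prediction, so every executed joint action starts in its predicted state. By Theorem 1(a), it is applicable. A failure therefore requires a wrong prediction.

By Theorem 1(b), a wrong prediction at degree $g(b)$ implies $g(b)+1\le r$. So $b\le r$ throughout. After $j$ wrong predictions we have $b=r_j$, and hence $j\le h_g(r)$.

A requested demonstration is rejected at the current degree $g(b)\le g(r)$, since otherwise the search would have found a solution. Every $g(r)$-certificate is a $g(b)$-certificate, so the demonstration is also rejected at degree $g(r)$. By Lemma 1, this happens at most $L_{g(r)}$ times. ∎

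*Proof of (b).* Let $h=h_g(r)$, and assume $h\ge1$. We build a random sequence with $h$ stages, and show that each stage contains a failure with probability $1-o(1)$ as $A\to\infty$.

*The domain.* There are agents $0,1,\dots,r_h$, each with $A$ actions. Agents $1,\dots,r_h$ have registers and register preconditions as in Theorem 3. Agent 0 has no register.

There are also fluents $y_0,\dots,y_{r_h}$. Every action requires all of them to be true, and each action of agent $i$ deletes $y_i$. An execution can thus contain at most one nonempty joint action.

Finally, there are $h$ disjoint groups of $A$ targets each. Targets are never deleted and occur in no precondition. For large $A$ we have $F\le(h+1)A$.

*The problems.* Stage $j$ lists, in a fixed order, the $Q_j=A^{r_j+1}$ problems $(S,t)$ in which $S$ has one action for each of the agents $1,\dots,r_j$ and $t$ is in group $j$. Initially the registers enable exactly $S$ among the actions of agents $1,\dots,r_h$, all $y_i$ are true, and $t$ is the only false target. The goal is $\{t,\neg y_1,\dots,\neg y_{r_j}\}$. In a successful execution, the only nonempty joint action is therefore $S$, possibly together with one action of agent 0.

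*The random model.* For each $j$, independently and uniformly, choose a *trap* $(S_j,t_j)$ among the problems of stage $j$ and a *key* $z_j$ among the actions of agent 0. Every action of agents $1,\dots,r_j$ adds every target in group $j$, except that the actions in $S_j$ do not add $t_j$. The key $z_j$ adds $t_j$. There are no other effects on group $j$.

The demonstration of the trap executes $S_j\cup\{z_j\}$. That of any other problem $(S,t)$ executes $S$, which succeeds because $t\ne t_j$ or $S$ contains an action outside $S_j$. Stage $j$ has overlap at most $r_j\le r$.

*A comparison sequence.* Fix $j$. Keep the stages before $j$ and the effects on their groups. Let group $j$ be added by the actions of agent 1 and by no others, and let no action add a target of a later group. Demonstrate each problem $(S,t)$ of stage $j$ by $S$, and end the sequence after that stage.

This sequence has overlap at most $r_{j-1}$. Since $g(r_{j-1})=r_j-1$, the expected number of requests on it is at most
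$$c(r_h+1,r_{j-1})\,(h+1)\,A^{r_j+\alpha}=o(Q_j).$$

*Coupling.* Run the learner on both sequences with the same random bits. The runs agree before stage $j$, because the models differ only on targets that are true throughout those stages.

Now consider a problem of stage $j$ before the trap. A request returns the same demonstration in both runs. A commitment that succeeds in the random model executes $S$, possibly with an action of agent 0, and this has the same outcome in both models.

So if stage $j$ of the random sequence has no failure, the runs agree up to and including the learner's decision at the trap. That decision must be either a request or a plan whose first nonempty joint action contains $z_j$.

The comparison run is independent of the trap and key of stage $j$. It therefore makes a request at the trap with probability $o(Q_j)/Q_j=o(1)$, and chooses the key there with probability at most $1/A$. Hence stage $j$ contains a failure with probability $1-o(1)$.

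Summing over the stages gives $h-o(1)$ expected failures. For large $A$, some fixed choice of traps and keys thus gives at least $h-\gamma$. ∎

Taking $g(r)=r$ shows that attaining the exponent of a learner that knows $r$ costs exactly $r-1$ failures in the worst case. Taking $g(r)=2r-1$ gives $r_j=2^j$ and exactly $\lfloor\log_2r\rfloor$ failures. These are totals over the whole sequence, and they do not depend on the size of the domain. No choice of $g$ makes them bounded independently of $r$.

## Discussion

**Exceptional trajectories.** Suppose that up to $u$ trajectories in the sample may violate the overlap bound, where $u$ is known. Keep $u+1$ copies of Span-SAM and give each trajectory to the first copy that rejects it, if any. Accept a triplet only if all copies do.

Some copy receives no exceptional trajectory, so the combined model is safe. By Lemma 1, the combined model only grows and rejects at most $(u+1)L_r$ samples. The bound on $\Pr[e_m>\epsilon]$ in Theorem 2 uses only these two facts, so it holds with $(u+1)L_r$ in place of $L_r$.

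**Conflicting and collaborative actions.** Suppose that, in a propositional domain, a group of at most $d$ actions may contribute additional preconditions and effects when all its members are executed. Contradictory preconditions then express a conflict.

Introduce an atom for each group and literal, and let $C(l,\hat a)$ contain the atoms for $l$ of all groups within $\hat a$. Theorem 1(a,b), Lemma 1 and Theorem 2 use only the description of the semantics by clauses, so they apply unchanged. If each observed change is caused by a single group, $O\big((FN_d+\log\frac1\delta)/\epsilon\big)$ trajectories suffice, even when no group is ever observed in isolation.

## Conclusion and Future Work

When the number of simultaneous causes of a change has a known bound, that bound sets the exponent in the sample complexity of safe learning. Span-SAM attains this exponent by certifying the outcomes of unseen joint actions, without needing to identify the responsible agent. When no bound is known, the same exponent is available online at the price of $r-1$ failed plans, and this price is necessary.

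Our results are theoretical. The STRIPS compilation has polynomial size, but we have not tested how well planners handle it. Practical encodings, especially for overlap one, and measurements of overlap in real multi-agent logs are natural next steps.

## References

Anonymous. n.d. Safe Learning of Multi-Agent Action Models from Concurrent Observations. Manuscript.

Beimel, A.; Bergadano, F.; Bshouty, N. H.; Kushilevitz, E.; and Varricchio, S. 2000. Learning Functions Represented as Multiplicity Automata. *Journal of the ACM*, 47(3).

Brafman, R. I.; and Domshlak, C. 2008. From One to Many: Planning for Loosely Coupled Multi-Agent Systems. In *ICAPS*.

Demaine, E. D.; and Zadimoghaddam, M. 2013. Learning Disjunctions: Near-Optimal Trade-off between Mistakes and "I Don't Know's". In *SODA*.

Edmonds, J. 1967. Systems of Distinct Representatives and Linear Algebra. *Journal of Research of the National Bureau of Standards*, 71B.

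Gösgens, J.; Jansen, N.; and Geffner, H. 2024. Learning Lifted STRIPS Models from Action Traces Alone: A Simple, General, and Scalable Solution. arXiv:2411.14995.

Helmbold, D.; Sloan, R.; and Warmuth, M. K. 1992. Learning Integer Lattices. *SIAM Journal on Computing*, 21(2).

Jansen, B. M. P.; and Pieterse, A. 2016. Optimal Sparsification for Some Binary CSPs Using Low-Degree Polynomials. In *MFCS*. Full version: arXiv:1606.03233.

Juba, B.; Le, H. S.; and Stern, R. 2021. Safe Learning of Lifted Action Models. In *KR*. Full version: arXiv:2107.04169.

Kivinen, J. 1995. Learning Reliably and with One-Sided Error. *Mathematical Systems Theory*, 28.

Li, L.; Littman, M. L.; and Walsh, T. J. 2008. Knows What It Knows: A Framework for Self-Aware Learning. In *ICML*.

Mordoch, A.; Karat, O.; Shmilovich, L.; Benyamin, Y.; Juba, B.; and Stern, R. n.d. Safe Learning of Multi-Agent Action Models from Concurrent Joint Action Observations. *Journal of Artificial Intelligence Research*. jair.org/index.php/jair/article/view/20494.

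Mordoch, A.; Scala, E.; Stern, R.; and Juba, B. 2024. Safe Learning of PDDL Domains with Conditional Effects. arXiv:2403.15251.

Rivest, R. L.; and Sloan, R. 1988. Learning Complicated Concepts Reliably and Usefully. In *AAAI*.

Sayedi, A.; Zadimoghaddam, M.; and Blum, A. 2010. Trading off Mistakes and Don't-Know Predictions. In *NIPS*.

Schaefer, T. J. 1978. The Complexity of Satisfiability Problems. In *STOC*.

Stern, R.; and Juba, B. 2017. Efficient, Safe, and Probably Approximately Complete Learning of Action Models. In *IJCAI*.
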